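# A Jamming Threshold for Constant-Speed Nonholonomic Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much time collision avoidance costs when a fleet changes formation by steering alone. We consider any number of centrally coordinated agents in an obstacle-free plane, with a common constant speed, turning radius $\rho$, and safety distance $d\le\rho$. For formations with spacing $s\ge 20d$, we prove that the cost is a bounded factor, uniformly over all formation changes, if and only if $s$ is at least of the order $(\rho d^2)^{1/3}$. Below this spacing, large fleets jam in a way that no pair of agents reveals. In a large grid with spacing of order $d$, exchanging abreast neighbors requires a flight distance of order at least $\rho^{5/6}d^{1/6}$ under every controller, whereas any two agents alone need only order $\rho^{2/3}d^{1/3}$. For maneuvers that use at most two headings at a time, we determine the exact order of the duration of this task at all spacings between $20d$ and the threshold. In three dimensions the jam disappears, and spacing $20d$ always gives a bounded factor.

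## I. Introduction

Fixed-wing aircraft and many marine vehicles cannot stop, and they are often operated at a fixed speed. A fleet of such vehicles must both reach its formation and avoid collisions through its headings. The two objectives can be treated together by a planner, or separately by placing a safety filter on top of a nominal controller. In either case, one hopes that safety delays the nominal task only slightly.

Haraldsen, Matouš, and Pettersen [1] developed a heading-only filter for this setting, based on synergistic control barrier functions (CBFs) [2]. They attach a logic variable to each pair of agents and analyze feasibility one pair at a time. This raises two questions that concern every heading-only design. Can a fleet of arbitrary size change formation safely in about the time it would need if collisions were ignored? If not, can the delay be detected by examining pairs?

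Several methods guarantee safety for arbitrarily many vehicles, for example through a shared evasive maneuver [3] or through reserved discs containing a turning circle [4]. Recent work plans synchronized paths for constant-speed fleets [5]. To our knowledge, none of these compares the duration of a safe maneuver with the optimum uniformly in the fleet size. The closest result is due to Demaine et al. [6] and concerns holonomic discs. They show that a spacing proportional to the disc diameter makes the cost of collision avoidance a constant factor, a property known as *bounded stretch*. Their motions require stopping and turning on the spot.

We show that bounded stretch fails for constant-speed agents at any fixed multiple of the safety distance, and we find the spacing at which it is restored. For identical planar agents with $d\le\rho$, no obstacles, and spacing $s\ge20d$, the worst-case stretch lies between two positive powers of $1+s_*/s$, up to constants, where $s_*=(\rho d^2)^{1/3}$. The same holds when the fleet is compared with its slowest pair. The comparison has no additive term, so it covers maneuvers far shorter than one turn. The threshold is a planar phenomenon: agents that steer in three dimensions have bounded stretch at spacing $20d$.

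The lower bound rests on a capacity inequality. Before two abreast agents can pass each other, the gap between them must sweep a space-time volume of order $\rho d^2$, and gaps with similar headings cannot overlap. The planar upper bounds use two broadcast signals and one logic bit per agent. They borrow the permutation factorization of switching networks [7], digit-wise monotone routing [8], and the use of tiles from [6]. Summing square roots of dyadic move lengths also appears in the rearrangement of atom arrays [9].

Section II collects preliminaries, and Section III formulates the problem. Section IV proves the planar results, Section V treats three dimensions, and Section VI concludes.

## II. Preliminaries

### A. Notation

Let $\boldsymbol n(\varphi)\triangleq[\cos\varphi,\sin\varphi]^\top$, and let $S$ be the counterclockwise rotation by $\pi/2$. A finite family of points is *$s$-separated* if all pairwise distances are at least $s$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

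### B. Factorization of Permutations

A *tile permutation* of shape $M_1\times\dots\times M_k$ is a permutation of $\mathbb Z^k$ that preserves every box in some translate of the standard tiling by boxes of that shape. Part (a) below is classical [7].

**Proposition 1.**

(a) Every permutation of a finite product $\mathscr D_1\times\dots\times\mathscr D_k$ is a composition of $2k-1$ permutations that change only coordinate $1,2,\dots,k,\dots,2,1$, respectively.

(b) Let $\alpha_i,\beta_i\in\mathbb Z^k$ be finitely many sites, all distinct. Suppose that $\alpha_i$ and $\beta_i$ differ by at most $M_j/2$ in coordinate $j$, where $M_j$ is even or equal to $1$. Then a composition of at most $2^k$ tile permutations of shape $M_1\times\dots\times M_k$ maps each $\alpha_i$ to $\beta_i$.

*Proof.* (a) Write the product as $\mathscr D_1\times\mathscr V$. Form a bipartite multigraph on two copies of $\mathscr V$, with an edge $vv'$ whenever $(u,v)\mapsto(u',v')$. This graph is $|\mathscr D_1|$-regular, so by König's edge-coloring theorem its edges can be properly colored by $\mathscr D_1$. Route an element whose edge has color $w$ along $(u,v)\to(w,v)\to(w,v')\to(u',v')$. Each of the three stages is a permutation. Apply induction to the middle stage for each $w$.

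(b) For even $M_j$, take two tilings of $\mathbb Z$ by intervals of length $M_j$, offset by $M_j/2$. At most one of them separates the $j$th coordinates of $\alpha_i$ and $\beta_i$. Hence $\alpha_i$ and $\beta_i$ share a tile in one of at most $2^k$ product tilings. The transpositions $(\alpha_i\,\beta_i)$ are disjoint, and we group them by tiling. ∎

## III. Problem Description

We use the model of [1] with $n_a$ agents at a common constant speed. Time is measured as distance flown, so that

$$\dot{\boldsymbol p}_i=\boldsymbol n(\psi_i),\qquad \dot\psi_i=r_i,\qquad |r_i|\le 1/\rho, \tag{1}$$

where $\boldsymbol p_i=[x_i,y_i]^\top$ and the inputs are measurable. The desired path is the $x$-axis. We write $\boldsymbol p_{ij}=[x_{ij},y_{ij}]^\top\triangleq\boldsymbol p_j-\boldsymbol p_i$. There are two objectives.

- **Formation Change:** A *transition* from a formation $(\boldsymbol p_i^0)$ to a formation $(\boldsymbol p_i^f)$ is a solution of (1) on $[0,T]$ in which all agents start and end with heading zero, $\boldsymbol p_i(0)=\boldsymbol p_i^0$, and $\boldsymbol p_{ij}(T)=\boldsymbol p^f_{ij}$ for all $i,j$. It is a *$k$-heading* transition if the headings take at most $k$ distinct values at each time.

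- **Collision Avoidance:** A transition is *safe* if $\|\boldsymbol p_{ij}(t)\|\ge d$ for all $t$ and $i\ne j$. We assume $0<d\le\rho$ throughout.

Let $T_{\rm free}$ be the infimal duration of a transition, and let $T_{\rm safe}$ be that of a safe transition. Let $T_{\rm pair}$ be the largest value of $T_{\rm safe}$ obtained by deleting all but two agents. For formations of spacing $s$, define

$$\tau\triangleq(\rho^2d)^{1/3},\qquad s_*\triangleq(\rho d^2)^{1/3},\qquad \nu\triangleq s_*/s .$$

Note that $\tau s_*=\rho d$ and $\tau^2=\rho s_*$.

The size of a formation change is described by $\ell_x\triangleq\max_{i,j}|x^f_{ij}-x^0_{ij}|$ and $\ell_y\triangleq\max_{i,j}|y^f_{ij}-y^0_{ij}|$. Common translations are irrelevant, so we may assume $\boldsymbol p^f_i-\boldsymbol p_i^0\in[0,\ell_x]\times[0,\ell_y]$.

Since $|\psi_i(t)|\le t/\rho$, every transition satisfies

$$\|\boldsymbol p_{ij}(t)-\boldsymbol p_{ij}(0)\|\le\min\{2t,\,t^2/\rho\},\qquad |x_{ij}(t)-x_{ij}(0)|\le \frac{t^3}{6\rho^2}. \tag{2}$$

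Put $t_x(a)\triangleq(\rho^2a)^{1/3}+a$ and $t_y(a)\triangleq(\rho a)^{1/2}+a$. The estimates (2) involve only pairs, so

$$\min\{T_{\rm free},T_{\rm pair}\}\ge c\,\big(t_x(\ell_x)+t_y(\ell_y)\big). \tag{3}$$

*Remark 1.* A lower bound on $T_{\rm safe}$ applies to every controller for (1). This includes every safety filter, combined with any nominal controller and any switching logic.

## IV. The Cost of Safety for Planar Constant-Speed Agents

Section IV-A introduces the elementary maneuvers, and Section IV-B combines them into a routing scheme. Section IV-C derives the upper bounds. Section IV-D proves the lower bounds and the threshold.

### A. Elementary Maneuvers

Our planar constructions use inputs $r_i=r_0+q_ir_1$, where $r_0,r_1$ are common signals and $q_i\in\{-1,1\}$ changes only when all headings agree. With equal headings and $r_1=0$, the relative positions are constant. Such a *common turn* through an angle $\varphi$ takes time $\rho|\varphi|$. The second maneuver is a *slide*.

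**Proposition 2.** Suppose that all headings equal $\varphi$, and let $a\in\mathbb R$. Any subset of the agents can be translated relative to the others by $aS\boldsymbol n(\varphi)$ in time at most $2t_y(|a|)$. Both groups move rigidly, the relative motion follows a straight segment monotonically, and all headings end at $\varphi$.

*Proof.* By symmetry, let $a\ge0$. Set $q_i=1$ on the subset and $q_i=-1$ elsewhere, and take $\psi_i=\varphi+q_i\alpha(t)$ with $0\le\alpha\le\pi/2$. Then

$$\dot{\boldsymbol p}_i=\cos\alpha\;\boldsymbol n(\varphi)+q_i\sin\alpha\;S\boldsymbol n(\varphi).$$

Let $\alpha$ rise from $0$ to $\beta$ and return, at rate $1/\rho$. This takes time $2\rho\beta$ and gives the relative displacement $4\rho(1-\cos\beta)\ge16\rho\beta^2/\pi^2$. Any $a\le4\rho$ is therefore achieved in time at most $\frac\pi2\sqrt{\rho a}$. For $a>4\rho$, hold $\alpha=\pi/2$ for the additional time $(a-4\rho)/2$. ∎

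Individual displacements along one direction are assembled from slides as follows.

**Proposition 3.** Numbers $a_i\in[0,W]$ can be accumulated in finitely many steps, each of which adds a common amount continuously to a subset, with the following properties. The square roots of the amounts sum to at most $4\sqrt W$. At all times, the partial values satisfy $\tilde a_i\in[0,a_i]$, and $a_i\le a_j$ implies $\tilde a_i\le\tilde a_j$.

*Proof.* Add the binary digits of sizes $W2^{-k}$ for $k=0,\dots,K$, in this order. After step $k$, the value $\tilde a_i$ is $a_i$ rounded down to a multiple of $W2^{-k}$. This is nondecreasing in $a_i$, and so are the convex combinations that occur during a step. The square roots sum to less than $3.5\sqrt W$.

Choose $K$ so large that $n_a2^{-K/2}\le\frac12$ and $W2^{-K}$ is smaller than every nonzero $|a_i-a_j|$. Add the remainders using one step for each distinct value of $a_i$. This preserves the order and contributes at most $\frac12\sqrt W$. ∎

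We call the resulting sequence of slides a *parallel move* of range $W$. It takes time at most $Ct_y(W)$, and agents with equal displacements move rigidly. Any sequence of slides and common turns can also be executed in reverse, with the same duration and the same relative positions.

These maneuvers attain (3) when collisions are ignored. If $\ell_x>0$, let $\varphi=\min\{1,(\ell_x/\rho)^{1/3}\}$. A parallel move along $S\boldsymbol n(-\varphi)$ of range $\ell_x/\sin\varphi$ produces the required along-track displacements. A parallel move along the $y$-axis then corrects the cross-track displacements. This *free maneuver* takes time at most $C(t_x(\ell_x)+t_y(\ell_y))$. Hence

$$T_{\rm free}\asymp t_x(\ell_x)+t_y(\ell_y),\qquad T_{\rm free}\le C\,T_{\rm pair}. \tag{4}$$

*Remark 2.* The path-following objective of [1] can be added at the cost of a constant factor. A transition of duration $T$ moves the barycenter at most $\min\{T,T^2/(2\rho)\}$ across the path. The maneuver of Proposition 2 with every $q_i=1$, or with every $q_i=-1$, removes this offset in time at most $6T$.

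### B. Routing with Little Turning

In a short maneuver, only nearly cross-track slides are available. For $\theta\in(0,1]$, we therefore introduce the chart

$$\boldsymbol p=\frac d{\sqrt2}\begin{bmatrix}z_1-z_2\\ (z_1+z_2)/\theta\end{bmatrix},\qquad \|\boldsymbol z\|^2=\frac{x^2+\theta^2y^2}{d^2}. \tag{5}$$

Points that are $1$-separated in the chart are $d$-separated in the plane. For $\sigma\in[0,1]$, let $\boldsymbol v(\sigma)\triangleq[1-\sigma,\sigma]^\top$. This chart vector corresponds to a vector of length at most $d/\theta$ parallel to $S\boldsymbol n(\varphi)$, where $\varphi=\arctan(\theta(2\sigma-1))$.

A *program* is a finite sequence of steps, where step $k$ translates a subset of the points along a segment by $a_k\boldsymbol v(\sigma_k)$, with $a_k\in\mathbb R$. Common translations are free. A program is *safe* if the points remain $1$-separated. Its *length* is $\lambda\triangleq\sum_k\sqrt{|a_k|}$, and its *turning* $\omega$ is the total variation of the sequence $\frac12,\sigma_1,\sigma_2,\dots,\frac12$. Both are subadditive under concatenation. By Proposition 2, a safe program gives a safe two-heading transition of duration at most

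$$2\rho\theta\,\omega+2\lambda\sqrt{\rho d/\theta}+2\lambda^2d/\theta. \tag{6}$$

A steep lane change costs a fixed amount of turning, so a binary routing network would make $\omega$ grow logarithmically with the displacement. The next construction instead sorts $b$ points by $b$ lane changes of slope $1/b$.

**Proposition 4.** Let $W\ge1$, and let $(\boldsymbol z_i)$ and $(\boldsymbol z_i')$ be $10$-separated with $\|\boldsymbol z'_i-\boldsymbol z_i\|\le W$. Then a safe program with $\lambda\le C\sqrt W$ and $\omega\le C$ takes $(\boldsymbol z_i)$ to $(\boldsymbol z'_i)$.

*Proof.* We first realize certain permutations of the sites $3\mathbb Z^2$. Deleting points preserves safety, so the finitely many blocks or tiles involved may be assumed full. "Horizontal" refers to the $z_1$-direction. Each construction has a vertical counterpart, obtained through $\sigma\mapsto1-\sigma$.

*Step 1: Permutations within horizontal blocks of $b$ sites.* In local coordinates, a block consists of the points $(3k,0)$ with $0\le k<b$. Its points will stay in $[0,3b-1]\times[0,1]$. These rectangles are at least $1$ apart, so all blocks can be processed simultaneously.

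Compress the block to the positions $(k,0)$ by reversing a parallel move with displacements $2k$. This is safe by the monotonicity in Proposition 3. Then, for $j=b-1,\dots,0$, let $(k,0)$ be the point destined for index $j$, and proceed as follows.

1. Shift the points $(k',0)$ with $k'>k$ to the right by $b$.
2. Move the selected point by $(b,1)=(b+1)\boldsymbol v(1/(b+1))$.
3. Undo the shift.
4. Move the selected point to the right until it reaches $(2b+j,1)$.

During item 2, the selected point has abscissa in $[k,k+b]$. The other lower points have abscissas at most $k-1$ or at least $k+b+1$, and the parked points have abscissas at least $2b\ge k+b+1$. The remaining items are horizontal motions in two lanes at distance $1$, and they keep all gaps within a lane at least $1$. Across the blocks, item 4 is a single parallel move.

Each round has length at most $C\sqrt b$ and adds $2/(b+1)$ to the turning. After the last round, translate everything by $(-2b,-1)$ and undo the compression. In total, $\lambda\le Cb^{3/2}$ and $\omega\le C$.

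*Step 2: Cyclic shifts.* Suppose that each horizontal block of $B$ sites is to be shifted cyclically, by an amount that depends only on its horizontal line. Raise by $1$ the points that do not wrap around. All points in a lane now require the same displacement, so one horizontal parallel move is safe. Then lower the raised points. Here $\lambda\le C\sqrt B$ and $\omega\le C$.

*Step 3: Tile permutations of shape $M\times M$, where $M=b^3$.* Describe a site in a tile by the base-$b$ digits $\xi_0,\xi_1,\xi_2$ and $\eta_0,\eta_1,\eta_2$ of its two coordinates, with index $0$ least significant. By Proposition 1(a), it suffices to realize eleven permutations that each change one digit. Step 1 covers $\xi_0$ and $\eta_0$.

Let $\pi$ change only $\xi_j$, with $j\in\{1,2\}$. Modulo $b$, define

$$V:\ \eta_0\mapsto\eta_0+\xi_j,\qquad H:\ \xi_j\mapsto\xi_j-\eta_0 .$$

Step 1 realizes $V^{\pm1}$, and Step 2 with $B=b^{j+1}$ realizes $H^{\pm1}$. The map $\Gamma=H\circ V$ sends $(\xi_j,\eta_0)$ to $(-\eta_0,\xi_j+\eta_0)$. Hence $\Gamma\pi\Gamma^{-1}$ changes only $\eta_0$, and $\pi$ is a composition of five permutations from Steps 1 and 2. The digits $\eta_1,\eta_2$ are treated symmetrically. Thus every tile permutation has a safe program with $\lambda\le C\sqrt M$ and $\omega\le C$.

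*Step 4: General configurations.* Use two parallel moves to round each $\boldsymbol z_i$ up to $6\mathbb Z^2$. Relative positions change by less than $6\sqrt2<9$, so this is safe. Round each $\boldsymbol z'_i$ up to $6\mathbb Z^2+(3,3)$ in the same way. All resulting sites are distinct, and corresponding sites differ by at most $(W+6)/3$ site units in each coordinate.

Take the least even $b$ with $b^3/2\ge(W+6)/3$, so that $b^3\le CW$. Apply Proposition 1(b) and Step 3, and then reverse the rounding of the target. ∎

### C. Upper Bounds

**Theorem 1.** Let $s\ge20d$. Any two $s$-separated formations are joined by a safe two-heading transition whose duration $T$ satisfies

$$T\le C\,(T_{\rm free}+\tau+\tau\nu) \tag{7}$$

and

$$T\le C\,(1+\nu)^{3/2}\,T_{\rm free}. \tag{8}$$

If both formations are contained in the grid $s\mathbb Z^2$, one can also achieve

$$T\le C\,\Big(T_{\rm free}+\tau\big(1+\nu^{1/4}+\nu d/s\big)\Big). \tag{9}$$

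*Proof.* It suffices to attain each bound separately. Let $T_1\ge T_{\rm free}+\tau$ and $\theta\triangleq\min\{1,T_1/\rho\}$. By (2) and $d=\tau^3/\rho^2\le\rho$,

$$d+\ell_x+\theta\ell_y\le C\theta^2T_1 .$$

The displacements in the chart (5) are therefore bounded by some $W$ with $1\le W\le C\theta^2T_1/d$. If both formations are $10$-separated in the chart, Proposition 4 and (6) give a safe transition of duration at most

$$C\big(\rho\theta+\sqrt{\rho\theta T_1}+\theta T_1\big)\le CT_1. \tag{10}$$

By (5), the chart separation holds whenever $\theta s\ge10d$.

*Proof of (7).* Take $T_1=T_{\rm free}+\tau+10\rho d/s$. Then $\theta s\ge 10d$, and $\rho d/s=\tau\nu$.

*Proof of (8).* If the free maneuver takes time at most $\sqrt{\rho s/2}$, then it is safe by (2), and it has duration at most $CT_{\rm free}$. Otherwise $T_{\rm free}\ge c\sqrt{\rho s}=c\tau\nu^{-1/2}$, and (8) follows from (7).

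*Proof of (9).* Take $T_1=T_{\rm free}+\tau(1+\nu^{1/4}+200\nu d/s)$. Only the case $\theta s<10d$ remains. In this case $\theta=T_1/\rho<1$, and the choice of $T_1$ gives $\theta\ge200d^2/s^2$ and $\theta^4\ge d^2/(\rho s)$. The integer $m\triangleq\lceil10d/(\theta s)\rceil\le20d/(\theta s)$ then satisfies

$$ms\ge10d/\theta,\qquad 10dm\le s,\qquad m^2s\le400\rho\theta^2,\qquad dm\le20\rho\theta^3. \tag{11}$$

We unfold each row $x=\text{const}$ of the grid into $m$ lanes. Divide the row into blocks of $2m^2$ sites. In local coordinates these are $(x,y)=(0,ks)$, where $k=2mj+l$, $0\le j<m$, and $0\le l<2m$. Four parallel moves, the first of them reversed, produce

$$(0,ks)\to\Big(0,\frac{ks}2\Big)\to\Big(10dj,\ \frac{ks}2+\frac{10dj}\theta\Big)\to\Big(10dj,\frac{ls}2\Big)\to(10dj,\ lms).$$

During the first two moves, monotonicity keeps the cross-track gaps within a block at least $s/2$. By (11), the block stays in $[0,s-10d]\times[0,(2m^2-1)s]$, away from all other blocks. The third move translates each lane rigidly. The fourth spreads each lane monotonically within the same rectangle. All four moves are therefore safe.

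They take time at most $C(\rho\theta+t_y(m^2s))\le CT_1$. Afterwards, distinct lanes are at least $10d$ apart, and agents in one lane are at least $ms\ge10d/\theta$ apart. The formation is thus $10$-separated in the chart. By (11), each agent has moved at most $C\theta^2T_1/d$ in the chart. Unfold both formations in this way, connect the results using (10), and reverse the unfolding of the target. ∎

### D. Jamming

Consider an $N\times N$ square grid of spacing $s\ge d$, aligned with the axes, where $N$ is even and $Ns\ge\rho$. Divide each row $x=\text{const}$ into $N/2$ pairs of adjacent agents, called *links*. The *swap task* exchanges the two agents of every link.

**Theorem 2.** The swap task satisfies

$$T_{\rm safe}\ge c\,\tau\big(1+\nu^{1/5}+(\nu d/s)^{1/2}\big). \tag{12}$$

Every safe $k$-heading transition for this task has duration

$$T\ge c\,\tau\big(1+(\nu/k)^{1/4}+\nu d/(ks)\big). \tag{13}$$

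In contrast, $T_{\rm pair}\le C\tau$ whenever $s\le s_*$.

*Proof.* We begin with the last claim. Two agents that do not form a link either lie in different rows or keep their order within a row. One cross-track slide of length at most $2s$ is then safe. For a link, use three slides to move the relative position along

$$(0,s)\to(d,\ s+s_*)\to(d,\ -s-s_*)\to(0,-s).$$

This path is safe. The slides have length at most $4s_*$, and the common turns take time at most $4\rho d/s_*=4\tau$. Hence $T_{\rm pair}\le C\tau$.

For the lower bounds, scale lengths so that $\rho=1$, and consider a safe transition of duration $T$. The agents of a link have equal $y$-coordinates at some time, so (2) gives

$$T^3\ge6d. \tag{14}$$

Let $\varepsilon>0$ be a small absolute constant, to be fixed in Step 4. Until then, implied constants do not depend on $\varepsilon$. If $T>\varepsilon$, the bounds hold because their right-hand sides are at most a constant times $c$. If $s>(\varepsilon d)^{2/3}$, they follow from (14). We may thus assume

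$$T\le\varepsilon,\qquad s^{3/2}\le\varepsilon d.$$

Extend the transition to all real times by straight flight. Then $|\psi_i|\le T\le\varepsilon$ at all times.

*Step 1: The bisector offset.* For any two agents, define

$$\mu_{ij}\triangleq\boldsymbol p_{ij}^\top\,\boldsymbol n(\bar\psi_{ij}),\qquad \bar\psi_{ij}\triangleq\tfrac12(\psi_i+\psi_j).$$

Since the speeds are equal, $\dot{\boldsymbol p}_{ij}$ is perpendicular to $\boldsymbol n(\bar\psi_{ij})$. Consequently,

$$\dot\mu_{ij}=\tfrac12(r_i+r_j)\,\boldsymbol p_{ij}^\top S\boldsymbol n(\bar\psi_{ij}),\qquad |\dot\mu_{ij}|\le\|\boldsymbol p_{ij}\|.$$

For $|\varphi|\le\varepsilon$, every vector satisfies

$$\|\boldsymbol p\|\le2\big(|\boldsymbol p^\top\boldsymbol n(\varphi)|+|y|\big). \tag{15}$$

Together with $\|\boldsymbol p_{ij}\|\ge d$, this yields

$$|\mu_{ij}|\le d/4\ \Longrightarrow\ |y_{ij}|\ge d/4\ \text{ and }\ |\dot\mu_{ij}|\le\|\boldsymbol p_{ij}\|\le4|y_{ij}|. \tag{16}$$

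*Step 2: Fresh links.* For a link $(i,j)$ with $y_{ij}(0)=s$, let $g\triangleq y_{ij}$ and $w(t)\triangleq\int_0^t|g|$. Initially $\mu_{ij}=0$. Applying (16) up to the first time at which $|\mu_{ij}|=d/4$ shows that

$$w(t)<d/16\ \Longrightarrow\ |\mu_{ij}(t)|\le4w(t)\ \text{ and }\ g(t)\ge d/4. \tag{17}$$

Since $g(T)=-s$, we have $w(T)\ge d/16$. Call the link *fresh* at time $t\ge0$ if $w(t)\le\varepsilon d$. The integral of $g$ over the period during which the link is fresh is then exactly $\varepsilon d$.

We claim that a fresh link satisfies

$$g^{3/2}\le4\varepsilon d,\qquad |\psi_j-\psi_i|\le8\sqrt g. \tag{18}$$

The first part uses the argument behind Glaeser's inequality [10]. Since $|\ddot g|\le2$ and $g$ has been positive at all earlier times,

$$0<g(t-h)\le g(t)-h\dot g(t)+h^2\qquad\text{for all }h\ge0.$$

Hence $\dot g\le2\sqrt g$, and so $\frac{\mathrm d}{\mathrm dt}g^{3/2}\le3g$. Integration gives $g^{3/2}\le s^{3/2}+3w\le4\varepsilon d$.

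Next, suppose that $\dot g(t)<-4\sqrt{g(t)}$. Because $|\ddot g|\le 2$, the gap would decrease to zero within time $\frac12\sqrt{g(t)}$. At that moment $w\le\varepsilon d+\frac12g(t)^{3/2}\le3\varepsilon d$, contradicting (17). Thus $|\dot g|\le4\sqrt g$. Since $\dot g=\sin\psi_j-\sin\psi_i$, this proves (18).

*Step 3: No third agent enters a fresh link.* Suppose that $(i,j)$ is fresh at time $t$ and that another agent $m$ satisfies $y_i\le y_m\le y_j$. We claim that

$$\max\{|\mu_{im}|,|\mu_{jm}|\}\ge d/8. \tag{19}$$

At time zero, no agent has $y_i<y_m<y_j$. There is therefore a time $t'\in[0,t]$ at which $y_m\in\{y_i,y_j\}$ and after which $y_m$ remains in $[y_i,y_j]$ until time $t$. Say $y_m(t')=y_i(t')$, the other case being symmetric.

By (16), $|\mu_{im}(t')|>d/4$. On $[t',t]$, we have $|\dot\mu_{im}|\le4g$ whenever $|\mu_{im}|\le d/4$. Hence $|\mu_{im}(t)|\ge d/4-4\varepsilon d\ge d/8$.

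*Step 4: Fresh links with similar headings occupy disjoint regions.* Fix $t\in[0,T]$, and partition the headings into at most $\kappa$ classes of diameter at most $(\varepsilon d)^{1/3}$. One can always take $\kappa=1+2T(\varepsilon d)^{-1/3}$. For a $k$-heading transition, one can take $\kappa=k$.

Fix a class and one heading $\varphi$ in it. To each fresh link $(i,j)$ with $\psi_i$ in this class, assign the parallelogram

$$\Pi_{ij}\triangleq\big\{\boldsymbol p:\ y_i\le y\le y_j,\ \ |(\boldsymbol p-\boldsymbol p_i)^\top\boldsymbol n(\varphi)|\le\varepsilon d\big\}.$$

Its area is at least $2\varepsilon dg$.

Suppose that the parallelograms of two such links $(i,j)$ and $(m,l)$ intersect, with $y_i\le y_m$. Then $y_m\le y_j$ and $|\boldsymbol p_{im}^\top\boldsymbol n(\varphi)|\le2\varepsilon d$. By (15)–(18), the distances among agents $i,j,m$ are $O((\varepsilon d)^{2/3})$, and their headings differ from $\varphi$ by $O((\varepsilon d)^{1/3})$. Replacing the bisector by $\boldsymbol n(\varphi)$ thus changes each of $\mu_{ij},\mu_{im},\mu_{jm}$ by $O(\varepsilon d)$. Using $|\mu_{ij}|\le4\varepsilon d$, we obtain

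$$\mu_{im}=O(\varepsilon d),\qquad \mu_{jm}=\mu_{im}-\mu_{ij}+O(\varepsilon d)=O(\varepsilon d).$$

We now fix $\varepsilon$ small enough that this contradicts (19). The parallelograms of each class are then disjoint.

*Step 5: The capacity inequality.* By (14) and (18), $d\le T^3$ and $g\le CT^2$. Since $|\varphi|\le T$, every point of $\Pi_{ij}$ has $|x-x_i|\le CT^3$. Moreover, $|x_i(t)-x_i(0)-t|\le T^3/6$. All parallelograms therefore lie within distance $CT^3$ of $N$ parallel lines spaced $s$ apart, and in a $y$-interval of length at most $Ns+2T$.

As $T\le1\le Ns$, this region has area at most $CN^2s\min\{s,T^3\}$. Summing over the classes gives, at every time,

$$d\sum_{\text{fresh links}}g\ \le\ C\kappa N^2s\min\{s,T^3\}.$$

Integrate over $[0,T]$. By Step 2, each of the $N^2/2$ links contributes $\varepsilon d^2$ to the left-hand side. Restoring $\rho$, we obtain

$$\kappa\,T\,s\,\min\{s,\ T^3/\rho^2\}\ \ge\ c\,\rho d^2. \tag{20}$$

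With $B=T/\tau$, this says that $\kappa B^4\ge c\nu$ and $\kappa B\ge c\nu d/s$. By (14), $B\ge1$ and we may take $\kappa\le CB$, which gives (12). Taking $\kappa=k$ gives (13). ∎

The two theorems answer the questions posed in the introduction.

**Theorem 3 (Jamming threshold).** Let $s\ge20d$. Take suprema over all fleet sizes and all pairs of $s$-separated formations that are not translates of each other. Then both

$$\sup\frac{T_{\rm safe}}{T_{\rm free}}\qquad\text{and}\qquad\sup\frac{T_{\rm safe}}{T_{\rm pair}}$$

lie between $c(1+\nu)^{1/5}$ and $C(1+\nu)^{3/2}$. In particular, over any family of parameters $(\rho,d,s)$ with $d\le\rho$ and $s\ge20d$, each is bounded if and only if $(\rho d^2)^{1/3}/s$ is bounded.

If $20d\le s\le s_*$, the infimal duration of the swap task over safe two-heading transitions is

$$\asymp\ \tau\big(1+\nu^{1/4}+\nu d/s\big). \tag{21}$$

*Proof.* The upper bounds follow from (8) and (4). Both ratios are at least $1$, which gives the lower bounds for $\nu<1$. For $\nu\ge1$, the swap task has $T_{\rm free}\le CT_{\rm pair}\le C\tau$, so (12) gives the lower bounds. The same estimate of $T_{\rm free}$, together with (9) and (13), gives (21). ∎

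*Remark 3.* When $s$ is a fixed multiple of $d$, (12) reads $T_{\rm safe}\ge c'\rho^{5/6}d^{1/6}$, where $c'$ depends on the multiple. The fleet is then slower than its slowest pair by a factor of order at least $(\rho/d)^{1/6}$.

*Remark 4.* The threshold is sharp for unrestricted controls, but we have not determined the exact delay below it. The bound (12) is weaker than (21) because gaps with different headings might overlap. The constants have not been optimized, and the results should be read as scaling laws for large $\rho/d$.

## V. Agents in Three Dimensions

Step 3 in the proof of Theorem 2 uses the fact that planar agents cannot pass over one another. We now show that the jam depends on this. Let

$$\dot{\boldsymbol p}_i=\boldsymbol n_i,\qquad\|\boldsymbol n_i\|=1,\qquad\|\dot{\boldsymbol n}_i\|\le1/\rho,$$

where $\boldsymbol p_i=[x_i,y_i,\zeta_i]^\top\in\mathbb R^3$. Transitions start and end with all headings along the positive $x$-axis. Let $\ell_y$ now be the larger of the two cross-track analogues of $\ell_x$. The estimates (2) remain valid, and slides can be performed parallel to the $xy$- or $x\zeta$-plane. Hence (4) also remains valid.

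**Theorem 4.** In three dimensions, any two $20d$-separated formations satisfy $T_{\rm safe}\le C\,T_{\rm free}$.

*Proof.* Scale lengths so that $d=1\le\rho$. By (2), a maneuver of duration at most $\sqrt\rho$ changes relative positions by at most $1$. If the free maneuver is this short, it is safe. We may therefore assume $T_{\rm free}\ge c\sqrt\rho$.

*Step 1: Jumps.* Call a configuration *good* if all cross-track positions $(y_i,\zeta_i)$ lie in $2\mathbb Z^2$ and agents with the same cross-track position are at least $1$ apart. A *jump* translates a subset parallel to a coordinate axis and takes one good configuration to another.

Every jump can be executed safely. First shift the subset by $1$ along a cross-track axis perpendicular to the jump. Then translate it rigidly by a free maneuver perpendicular to that axis, and finally shift it back. The two shifts are safe because the configurations are good. In between, the shifted coordinates of the two groups differ by odd integers. A jump of length $a$ takes time at most $C(t_x(a)+\sqrt\rho)$ along the track and $C(t_y(a)+\sqrt\rho)$ across it.

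*Step 2: Rounding.* Let $\delta_i\in[0,8)$ be the remainder of $x_i^f-x_i^0\in[0,\ell_x]$ modulo $8$. Put $\chi_i=0$ if $x_i^f\bmod8\in[0,4)$, and $\chi_i=2$ otherwise. By parallel moves, round the initial cross-track positions up to $(4\mathbb Z+\chi_i)\times8\mathbb Z$. Round those of the target up to $(4\mathbb Z+\chi_i)\times(8\mathbb Z+4)$. This is safe and takes time at most $C\sqrt\rho$.

Next, advance each $x_i$ by $\delta_i$, adding binary digits of sizes $a=2^{-j}\min\{\ell_x,8\}$ through jumps. Between jumps, each total displacement lies in $[0,8)\times[0,4)\times[0,8)$, a box with diagonal $12$. These configurations are thus $8$-separated and good. Use jumps as long as $t_x(a)\ge c\sqrt\rho$. For small enough $c$, the remainder is a free maneuver of duration at most $\sqrt\rho$, which is safe. Summing the geometric series bounds the time by $C(t_x(\ell_x)+\sqrt\rho)$.

*Step 3: Routing.* Assign to an agent the site $(\lfloor x/8\rfloor,\lfloor y/4\rfloor,\zeta/4)\in\mathbb Z^3$. Two agents sharing a current site, or a target site, would originally have been closer than $(16^2+6^2+8^2)^{1/2}<20$. Current and target sites differ in the parity of their third coordinate. All these sites are therefore distinct.

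Each agent has the same offset within its current site as within its target site. Any placement of the agents at distinct sites with these offsets is good. Indeed, equal cross-track positions imply equal values of $\chi_i$, and hence an along-track distance greater than $4$.

Apply Proposition 1(b) with a shape $M_1\times M_2\times M_2$ consisting of powers of two. We can take $M_2\le C(1+\ell_y)$. We take $M_1=1$ if $\ell_x<8$, and $M_1\le C\ell_x$ otherwise. Factor each tile permutation by Proposition 1(a), using the binary digits of the coordinates. Each digit occurs at most twice per tile permutation.

A factor exchanges certain pairs of sites at distance $2^j$ along one axis. Four jumps realize it: move the first group by $2$ in the $\zeta$-direction, move the second group to its destination, translate the first group along the axis, and move it back by $2$ in the $\zeta$-direction. All intermediate configurations are good, since the first group alone occupies the planes $\zeta\equiv2\pmod4$.

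Both $t_x(2^j)$ and $t_y(2^j)$ are at least $\sqrt\rho$. Summing over the digits therefore gives a time of at most $C(t_x(\ell_x)+t_y(1+\ell_y))\le CT_{\rm free}$. Reversing the rounding of the target completes the transition. ∎

## VI. Conclusions and Future Work

We determined when collision avoidance costs only a constant factor for planar fleets of identical constant-speed agents without obstacles. For $d\le\rho$ and spacing at least $20d$, this holds exactly when the spacing is at least of the order $(\rho d^2)^{1/3}$. Below this threshold, a capacity inequality forces a delay that affects every controller and is absent from every two-agent subproblem. For the swap task with two headings at a time, the inequality gives the exact order of the duration. Steering in a third dimension restores bounded stretch at spacing $20d$.

The main open question is whether many simultaneous headings can improve on (21). Our constructions are also centralized and assume an exact model. Realizing them as robust feedback within a hybrid CBF filter, and in the presence of moving obstacles, remains to be done.
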